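\documentclass[a4paper,12pt]{article}
\usepackage{parskip,fullpage,amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mcf}{\mathcal}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hD}{\widehat{D}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\title{\bfseries\sffamily Exact Certificates and Data-Independent Complexity via Homogeneous Self-Dual Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

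\begin{document}
\maketitle

\begin{abstract}
We show that two guarantees of homogeneous self-dual interior-point methods have counterparts for operator splitting on the perspective embedding of a convex problem.
First, the over-relaxed Douglas-Rachford algorithm, followed by one projection onto a subspace, yields an exact infeasibility certificate after finitely many iterations.
This holds for an arbitrary closed convex cone and any objective of linear growth, provided that the infeasibility is robust.
For quadratic objectives the iterates converge linearly to a certificate, whereas the usual test based on differences of diverging iterates can be sublinear already for one second-order cone.
Second, with no assumption on the problem, an anchored variant of the algorithm reduces the relative residual of the embedding to $\sin(\pi/(2K+2))$ in $K$ iterations.
No deterministic method based on the Douglas-Rachford operator has a better guarantee for any $K$.
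\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{homogeneous self-dual embedding (HSDE)} gives interior-point methods two notable properties.
The number of iterations needed to solve the embedding to a given relative accuracy does not depend on the problem data \cite{YTM94,LSZ00}.
Moreover, for linear programs a final projection produces an exact solution or an exact infeasibility certificate \cite{YTM94}.

It is much less clear what the embedding does for first-order methods.
Solvers such as SCS \cite{OCPB16,OD21} and H-PDLP \cite{LT26} use it, and Banjac \cite{Ban26} recently extended it, together with the associated \emph{Douglas-Rachford algorithm (DRA)}, to the sum of two arbitrary closed convex functions.
Other methods iterate on the original problem and read a certificate from the differences of diverging iterates \cite{BGSB19,LRY19}.
For the latter approach, optimal sublinear rates are known in general \cite{PR23}, and linear rates for nondegenerate linear programs \cite{ADLL24}.
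The experiments in \cite{OD21} indicate that the embedding detects infeasibility much faster, but the existing theory does not explain this.
The analyses in \cite{OCPB16,OD21,Ban26} show that the iterates stay away from zero when the embedding has a suitable solution.
They do not show that the limit is a certificate, and the bounds that they give deteriorate with the size of that solution.

In this paper we establish splitting counterparts of both properties.
Theorem~\ref{thm:finite} concerns robustly infeasible problems whose objective terms grow at most linearly on their domains.
After finitely many iterations, the over-relaxed DRA becomes a linear iteration and its limit is obtained exactly by a projection onto a subspace.
We assume neither polyhedrality nor smoothness, and no nondegeneracy of the limit.
The result thus covers every robustly infeasible second-order, semidefinite, or exponential cone program.
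We also show that the difference test does not have this property.
Theorems~\ref{thm:sine} and~\ref{thm:lower} determine the exact worst-case complexity of reducing the relative residual of the embedding by evaluations of the DRA operator.
It depends on the tolerance alone, and the problem need not have a solution, a certificate, or zero duality gap.
DRA itself has a data-independent bound as well, of a slower order.

Finite convergence of DRA has been studied for consistent feasibility problems under Slater's condition.
Extending the work of Spingarn \cite{Spi85}, it was proved in \cite{BDNP16} for an affine set and a polyhedron, and for a hyperplane and an epigraph; further cases appear in \cite{BD17}.
We borrow from \cite{Spi85,BDNP16} the idea of testing an orthogonality relation on nonnegative combinations of iterates, and combine it with an argument of Perron-Frobenius type.
The observation that overshooting a projection can force termination goes back to \cite{MS54}.

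Our accelerated method is a Halpern iteration \cite{Hal67} with nonstandard weights.
With the standard weights, that iteration is exactly optimal when the residual is compared with the distance to a fixed point \cite{Lie21,Kim21,PR22}, but we will see that it is no faster than DRA in our setting.
Our lower bound uses a resisting oracle as in \cite{PR22}.
Bounds that are relative to the norm of the output and free of conditioning were recently obtained for positive semidefinite linear systems in \cite{DNR26}.

We recall the embedding in \S\ref{sec:prelim} and prove the finite certification result in \S\ref{sec:infeas}.
\S\ref{sec:qcp} specializes it to SCS, treats quadratic objectives, and makes the comparison with diverging iterates.
The complexity results are in \S\ref{sec:complexity}, which does not depend on \S\ref{sec:infeas}--\S\ref{sec:qcp}.

\subsection{Notation}

We follow the notation of \cite{Ban26}.
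Thus $\mcf H$ is a real Hilbert space and $\Gamma_0(\mcf H)$ is the set of proper lower semicontinuous convex functions on it.
The perspective of $h\in\Gamma_0(\mcf H)$ is the lower semicontinuous convex function $\widetilde h(x,\tau)$ that equals $\tau h(x/\tau)$ for $\tau>0$, the recession function of $h$ for $\tau=0$, and $+\infty$ for $\tau<0$.
For a convex set $C$ we write $\iota_C$, $\sigma_C$, $P_C$, $C^\ominus$ and $C^\oplus=-C^\ominus$ for its indicator function, support function, projection operator, polar cone and dual cone.
Recall that $\widetilde{h^*}(\cdot,0)=\sigma_{\dom h}$.

We set $\mcf W=\mcf H\times\Re$ and $e=(0,1)\in\mcf W$.
The closed cone generated by $C\times\{1\}$ is denoted by $\hC$, so that $\hC^\ominus=\{(\nu,\kappa)\mid\sigma_C(\nu)\le-\kappa\}$.
Finally, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

\section{Preliminaries on the Embedding}\label{sec:prelim}

Given $f,g\in\Gamma_0(\mcf H)$, we consider the problem
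\begin{equation}\label{eqn:P}
  \underset{x\in\mcf H}{\rm minimize}\quad f(x)+g(x). \tag{$\mcf P$}
\end{equation}
We group the variables of the embedding as $z=(x,\tau)$ and $v=(\nu,\kappa)$, and define for $h\in\Gamma_0(\mcf H)$
\[
  \mcf F_h\coloneqq\{(z,v)\in\mcf W\times\mcf W\mid\widetilde h(x,\tau)+\widetilde{h^*}(\nu,\tau)\le-\kappa\}.
\]
The embedding asks for a nonzero pair with $(z,v)\in\mcf F_f$ and $(z,-v)\in\mcf F_g$.

\begin{proposition}[{\cite[Prop.~2.1, \S3.5, \S4.1--4.2]{Ban26}}]\label{prop:F}
Let $h\in\Gamma_0(\mcf H)$.
\begin{enumerate}
\item[(i)] $\mcf F_h$ is a closed convex cone whose polar is $\{(v,z)\mid(z,v)\in\mcf F_h\}$. In particular,
\begin{equation}\label{eqn:polar}
  \ip{z}{v'}+\ip{z'}{v}\le0\qquad\text{for all }(z,v),(z',v')\in\mcf F_h.
\end{equation}
\item[(ii)] Every $w\in\mcf W$ has a unique decomposition $w=z+v$ with $(z,v)\in\mcf F_h$ and $\ip zv=0$, namely $(z,v)=P_{\mcf F_h}(w,w)$. If $\tau>0$, then $\nu/\tau\in\partial h(x/\tau)$.
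\item[(iii)] $\ip{x'}{\nu}\le\tau\widetilde h(x',\tau')+\tau'\widetilde{h^*}(\nu,\tau)$ whenever both perspectives are finite. Hence
\begin{equation}\label{eqn:FY}
  \ip{z'}{v}\le\tau\widetilde h(z')-\tau'\widetilde h(z)\qquad\text{for all }(z,v)\in\mcf F_h,\ z'=(x',\tau')\in\dom\widetilde h.
\end{equation}
\end{enumerate}
\end{proposition}

We call the decomposition in (ii) the \emph{$h$-decomposition}.
Computing it amounts to solving a scalar equation that involves $\prox_h$.
For $w\in\mcf W$ we define
\[
  w=z+v\ \ (f\text{-decomposition}),\qquad
  q\coloneqq z-v=\tilde z+\tilde v\ \ (g\text{-decomposition}),\qquad
  Nw\coloneqq\tilde z-\tilde v.
\]
Then $Nw-w=2(\tilde z-z)$, and DRA with relaxation parameter $\alpha\in[1,2[$ reads
\begin{equation}\label{eqn:dra}
  w^{k+1}\gets w^k+\alpha(\tilde z^k-z^k)=(1-\tfrac\alpha2)w^k+\tfrac\alpha2Nw^k.
\end{equation}
For $\alpha=1$ this is \cite[Alg.~1]{Ban26}, while implementations commonly use $\alpha>1$.
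We will also need the unit vector
\[
  a\coloneqq(x_0,1)/\sqrt{1+\norm{x_0}^2},\qquad x_0\coloneqq\prox_g(0).
\]
Note that $a=e$ when $g$ is the indicator function of a cone.

\begin{lemma}\label{lem:N}
For all $w,w'\in\mcf W$,
\[
  \norm{Nw}=\norm w,\qquad\ip{Nw}{Nw'}\ge\ip{w}{w'},\qquad\ip{a}{Nw}\ge0.
\]
Moreover, the maps sending $w$ to $q$, $Nw$, $z$, $v$, $\tilde z$ and $\tilde v$ are nonexpansive.
\end{lemma}
\begin{proof}
Orthogonality gives $\norm w=\norm q=\norm{Nw}$, and \eqref{eqn:polar} gives $\ip w{w'}\le\ip q{q'}\le\ip{Nw}{Nw'}$.
Hence $w\mapsto q$ and $N$ are nonexpansive, and so are $\half(w\pm q)$ and $\half(q\pm Nw)$.
Since $-x_0\in\partial g(x_0)$, the vectors $z_0=(x_0,1)$ and $v_0=(-x_0,\norm{x_0}^2)=\norm{z_0}^2e-z_0$ satisfy $(z_0,v_0)\in\mcf F_g$.
Now \eqref{eqn:polar} yields $\ip{z_0}{\tilde z-\tilde v}\ge\norm{z_0}^2\tilde\tau\ge0$.
\end{proof}

\section{Infeasibility Detection}\label{sec:infeas}

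In this section $\mcf H=\Re^n$, $C=\dom f$ and $D=\dom g$.
We say that $h$ has \emph{linear growth} if $h(x)\le L(1+\norm x)$ on $\dom h$ for some $L$, and \emph{quadratic growth} if $h(x)\le L(1+\norm x^2)$ on $\dom h$.
In both cases $\dom h$ is closed.
For instance, a Lipschitz continuous convex function plus the indicator function of any nonempty closed convex set has linear growth.

We call \eqref{eqn:P} \emph{robustly infeasible} if $\hC\cap\hD=\{0\}$.
For closed domains, this means that they are disjoint and have no common nonzero recession direction.
By compactness, there is then a $\rho>0$ such that
\begin{equation}\label{eqn:angle}
  \rho(\norm z+\norm{\tilde z})\le\norm{z-\tilde z}\qquad\text{for all }z\in\hC,\ \tilde z\in\hD.
\end{equation}
Let $E_f$ and $E_g$ be the lineality spaces of $\hC$ and $\hD$, which are orthogonal to $e$, and set
\[
  V\coloneqq(E_f+E_g)^\perp,\qquad
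  \mcf S\coloneqq\hC^\ominus\cap\hD^\oplus=\{(\nu,\kappa)\mid\sigma_D(-\nu)\le\kappa\le-\sigma_C(\nu)\}\subseteq V.
\]
The nonzero elements of $\mcf S$ describe the hyperplanes that separate $C$ and $D$.
A vector $\nu$ is an \emph{infeasibility certificate} if $\sigma_C(\nu)+\sigma_D(-\nu)<0$.

\begin{theorem}\label{thm:finite}
Let $f$ and $g$ have linear growth, let \eqref{eqn:P} be robustly infeasible, and let $\ip a{w^1}>0$, as is the case for $w^1=e$.
Then iteration \eqref{eqn:dra} converges to a point $w^\star=(\nu^\star,\kappa^\star)\in\mcf S$ with $\nu^\star\neq0$, and the following hold.
\begin{enumerate}
\item[(i)] If $\alpha>1$, then for all sufficiently large $k$,
\begin{equation}\label{eqn:exact}
  P_Vw^k=w^\star,\qquad z^k=P_{E_f}w^k,\qquad\tilde z^k=P_{E_g}q^k.
\end{equation}
\item[(ii)] If $\alpha=1$, then \eqref{eqn:exact} holds with errors that are $O(\eps^k)$ for every $\eps>0$.
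\item[(iii)] If $g$ is the indicator function of a cone, then $\nu^\star$ is an infeasibility certificate.
\end{enumerate}
\end{theorem}

In case (i) we eventually have $\tau^k=\tilde\tau^k=0$.
If $D$ contains no line, then eventually $v^k=w^\star$ and no additional projection is needed.
The condition in (iii) can always be arranged by minimizing $f(x_1)+g(x_2)$ over the subspace $x_1=x_2$, which preserves the other assumptions.

The proof has three steps.
We first show that the iterates converge linearly.
We then show that, near the limit, the deviation from \eqref{eqn:exact} is bounded by a linear functional, and that $N$ cannot shorten nonnegative combinations of errors.
Finally, from a persistent deviation we construct a nonnegative combination that $N$ does shorten.

\subsection{Linear convergence}

\begin{proposition}\label{prop:linear}
Let $f$ and $g$ have quadratic growth and let \eqref{eqn:P} be robustly infeasible.
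Then iteration \eqref{eqn:dra} converges R-linearly to a point of $\mcf S$.
\end{proposition}
\begin{proof}
Since $f$ has an affine minorant, we may enlarge $L$ so that $\widetilde f\ge-L\norm{\,\cdot\,}$.
Every $f$-decomposition has $z\in\hC$, and we claim that
\[
  \dist(v,\hC^\ominus)\le6L\norm z.
\]
If $\tau=0$, then $\sigma_C(\nu)+\kappa\le-\widetilde f(z)\le L\norm z$, and thus $v-L\norm ze\in\hC^\ominus$.
If $\tau>0$, take any $z'\in\hC$ with $\norm{z'}=\norm z$.
Then $\widetilde f(z+z')\le L\norm{z+z'}^2/(\tau+\tau')$, and \eqref{eqn:FY} gives
\[
  \ip{z'}v=\ip{z+z'}v\le L\norm{z+z'}^2+(\tau+\tau')L\norm z\le6L\norm z^2,
\]
which proves the claim.
The same argument applies to $g$.

Since $w=z+v=2z-\tilde z-\tilde v$, it follows from \eqref{eqn:angle} that the distances from $w$ to $\hC^\ominus$ and $\hD^\oplus$ are $O(\norm{z-\tilde z})$.
The relative interiors of these two cones intersect, because a vector separating them would lie in $\hC\cap\hD$.
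For such sets, the distance to the intersection is at most a multiple of the larger of the two distances on bounded sets \cite[Cor.~3]{BBL99}, and hence everywhere by homogeneity.
Therefore $\dist(w,\mcf S)=O(\norm{z-\tilde z})$.

The $f$-decomposition of $\bar w\in\hC^\ominus$ is $0+\bar w$, and similarly for $g$, so every point of $\mcf S$ is fixed by $N$.
Nonexpansiveness of $N$ now gives
\[
  \dist(w^{k+1},\mcf S)^2\le\dist(w^k,\mcf S)^2-\alpha(2-\alpha)\norm{z^k-\tilde z^k}^2.
\]
Thus both $\dist(w^k,\mcf S)$ and $\norm{w^{k+1}-w^k}$ decay geometrically.
\end{proof}

\subsection{Behavior near the limit}

Fix $w^\star\in\hC^\ominus$.
We call $(\hat z,\hat v)$ a \emph{limit pair} of $f$ at $w^\star$ if it is the limit of a sequence whose $i$-th term is a finite nonnegative combination of pairs $(z,v-w^\star)$, where $w=z+v$ are $f$-decompositions with $\norm{w-w^\star}\le\eps_i$, and $\eps_i\to0$.
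The coefficients need not be bounded.
We say that $f$ is \emph{lossless at $w^\star$} if
\begin{enumerate}
\item[(L1)] there is a linear functional $\Lambda_f$ such that $\norm{z-P_{E_f}w}\le\Lambda_f(z,v-w^\star)$ for every $f$-decomposition $w=z+v$, and
\item[(L2)] every limit pair satisfies $\ip{\hat z}{\hat v}\le0$.
\end{enumerate}

\begin{lemma}\label{lem:lossless}
If $f$ has linear growth, then it is lossless at every $w^\star\in\hC^\ominus$.
\end{lemma}
\begin{proof}
Write $E=E_f$.
The cone $\hC^\oplus$ spans $E^\perp$, so a large multiple $m$ of one of its relative interior points satisfies
\begin{equation}\label{eqn:pointed}
  \tau\le\norm{P_{E^\perp}z}\le\ip mz\qquad\text{for all }z=(x,\tau)\in\hC.
\end{equation}
By homogeneity and lower semicontinuity, $\widetilde f\le L\norm{\,\cdot\,}$ on all of $\hC$ for some $L$.
Taking $z'\in E$ in \eqref{eqn:FY} gives $\norm{P_Ev}\le L\tau$.
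Since $z-P_Ew=P_{E^\perp}z-P_Ev$, property (L1) holds with $\Lambda_f=(1+L)\ip mz$.

Next, $\norm z$ and $\norm{v-w^\star}$ are at most $\norm{w-w^\star}$ by Lemma~\ref{lem:N}.
Using $\ip zv=0$ and $P_Ew^\star=0$, we obtain
\begin{align*}
  |\ip z{w^\star}|=|\ip z{v-w^\star}|
  &\le\norm{P_{E^\perp}z}\norm{v-w^\star}+\norm z\norm{P_Ev}\\
  &\le(1+L)\norm{w-w^\star}\ip mz.
\end{align*}
Let $(\hat z,\hat v)$ be a limit pair.
The $i$-th term of its defining sequence has the form $(z_i,v_i-t_iw^\star)$ with $(z_i,v_i)\in\mcf F_f$ and $t_i\ge0$.
Summing the last inequality with the given coefficients yields $|\ip{z_i}{w^\star}|\le(1+L)\eps_i\ip m{z_i}$, so $\ip{\hat z}{w^\star}=0$.
As $\hat z\in\hC=\dom\widetilde f$, inequality \eqref{eqn:FY} gives
\[
  \ip{\hat z}{v_i-t_iw^\star}=\ip{\hat z}{v_i}\le\tau_i\widetilde f(\hat z)-\hat\tau\widetilde f(z_i).
\]
The upper limit of the right-hand side is nonpositive because $\widetilde f$ is lower semicontinuous.
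This proves (L2).
\end{proof}

\subsection{Finite certification}

\begin{proposition}\label{prop:core}
In the setting of Proposition~\ref{prop:linear}, let $w^\star$ be the limit and let $\ip a{w^1}>0$.
If $f$ is lossless at $w^\star$ and $g$ is lossless at $-w^\star$, then statements (i) and (ii) of Theorem~\ref{thm:finite} hold, and $\ip a{w^\star}>0$.
\end{proposition}
\begin{proof}
Set $y^k=w^k-w^\star$ and
\[
  h_k=\Lambda_f(z^k,v^k-w^\star)+\Lambda_g(\tilde z^k,\tilde v^k+w^\star)\ge0,\qquad
  \ell_k=\sum_{j\ge k}h_j.
\]
Since $h_k=O(\norm{y^k})$, we have $\mu\coloneqq\limsup\ell_k^{1/k}<1$.

\emph{Step 1: the linear part.}
The map $U=(2P_{E_g}-I)(2P_{E_f}-I)$ is orthogonal.
A vector $w$ is fixed by $U$ exactly when $P_{E_f}w=P_{E_g}w$, which means $w\in V$ because $E_f\cap E_g=\{0\}$.
By (L1), $\norm{Nw^k-Uw^k}\le2h_k$.
With $M=(1-\frac\alpha2)I+\frac\alpha2U$ we therefore have
\begin{equation}\label{eqn:perturbed}
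  \norm{y^{k+1}-My^k}\le2h_k.
\end{equation}
Since $P_VM=P_V$ and $y^k\to0$, it follows that $\norm{P_Vy^k}\le2\ell_k$.
Hence all three errors in \eqref{eqn:exact} are at most $2\ell_k$.

\emph{Step 2: removing the oscillations.}
The map $M$ is normal, and each of its eigenvalues on $V^\perp$ is either $1-\alpha$ or nonreal.
A nonreal eigenvalue with modulus $r$ and argument $\phi$ is a root of
\[
  1-2\cos(j\phi)(s/r)^j+(s/r)^{2j},
\]
and we can choose $j\ge1$ with $\cos(j\phi)\le0$.
Multiplying these polynomials together with $s+\alpha-1$ gives a polynomial $p(s)=\sum_jp_js^j$ such that
\[
  p_j\ge0,\qquad p_0=\alpha-1,\qquad p_1\ge1,\qquad p(M)=p(1)P_V.
\]
By \eqref{eqn:perturbed} and $\norm M\le1$ we have $\norm{y^{k+j}-M^jy^k}\le2\ell_k$, and so
\begin{equation}\label{eqn:filtered}
  Y_k\coloneqq\sum_jp_jy^{k+j}\qquad\text{satisfies}\qquad\norm{Y_k}\le4p(1)\ell_k.
\end{equation}

\emph{Step 3: a nonnegative eigenvalue.}
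To prove (i) and (ii), it suffices to refute the assumption that $\ell_k>0$ for all $k$ and $\mu+\alpha-1>0$.
Under this assumption, apply Lemma~\ref{lem:perron} to $X_k=(Y_k,\ell_k,\ell_{k+1})$.
We obtain weights $\beta^i_k\ge0$ supported on $k\ge i$ such that, along a subsequence of $i\to\infty$ and for some $y\in\mcf W$,
\[
  \sum_k\beta^i_kX_k\to(y,1,\mu),\qquad\sum_k\beta^i_kX_{k+1}\to(\mu y,\mu,\mu^2).
\]
For a sequence $(b^k)$, write $[b^k]_i=\sum_{k,j}\beta_k^ip_jb^{k+j}$.
Then $[y^k]_i\to y$ and $[y^{k+1}]_i\to\mu y$.
Keeping only the terms $j=0,1$ and using $h_k=\ell_k-\ell_{k+1}$, we also get
\begin{equation}\label{eqn:mass}
  \liminf_{i}\,[h_k]_i\ge(1-\mu)(\alpha-1+\mu)>0.
\end{equation}

By \eqref{eqn:dra}, $[\tilde z^k]_i-[z^k]_i\to(\mu-1)y/\alpha$.
The two terms lie in $\hD$ and $\hC$, so they are bounded by \eqref{eqn:angle}.
Along a further subsequence,
\[
  [z^k]_i\to\hat z,\qquad[\tilde z^k]_i\to\hat z',\qquad\hat z'-\hat z=(\mu-1)y/\alpha.
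\]
Put $y'=2\hat z-y$, which is the limit of $[q^k+w^\star]_i$.
Then $(\hat z,y-\hat z)$ is a limit pair of $f$ at $w^\star$, and $(\hat z',y'-\hat z')$ is a limit pair of $g$ at $-w^\star$.
Applying (L2) to both gives
\[
  \norm y\le\norm{y'}\le\norm{2\hat z'-y'}=\big|1-\tfrac2\alpha(1-\mu)\big|\,\norm y.
\]
The last factor is less than one because $0<1-\mu<\alpha$.
Hence $y=0$, and then $\hat z=\hat z'=0$ by \eqref{eqn:angle}.
Both limit pairs vanish, so linearity of $\Lambda_f$ and $\Lambda_g$ gives $[h_k]_i\to0$, which contradicts \eqref{eqn:mass}.

\emph{Step 4: the limit is nontrivial.}
Lemma~\ref{lem:N} gives $\ip a{w^{k+1}}\ge(1-\frac\alpha2)^k\ip a{w^1}>0$, so $\ip a{w^\star}\ge0$.
If equality held, we would have $\ip a{Y_k}\ge(1-\frac\alpha2)^k\ip a{w^1}$.
This contradicts \eqref{eqn:filtered}, since Step~3 shows that $\ell_k=O(\eps^k)$ for every $\eps>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
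Proposition~\ref{prop:linear}, Lemma~\ref{lem:lossless} (for $f$ and for $g$) and Proposition~\ref{prop:core} give (i), (ii) and $\ip a{w^\star}>0$.
A nonzero point of $\mcf S$ has $\nu^\star\ne0$.
In case (iii) we have $a=e$ and $\sigma_D(-\nu^\star)=0$, and thus $\sigma_C(\nu^\star)+\sigma_D(-\nu^\star)\le-\kappa^\star<0$.
\end{proof}

\begin{remark}
The proof gives no bound on the iteration at which \eqref{eqn:exact} starts to hold, and it does not give exactness for $\alpha=1$.
Whether the candidate $P_Vw^k$ yields a certificate can, however, be checked at any iteration.
\end{remark}

\begin{remark}\label{rem:dual}
Replacing $(f,g)$ with $(f^*,g^*(-\,\cdot))$ exchanges $x$ and $\nu$ in the embedding and leaves $N$ unchanged.
The same iterates therefore certify robust infeasibility of the dual problem, in the sense of Theorem~\ref{thm:finite}, when $f^*$ and $g^*$ have linear growth.
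\end{remark}

\section{Quadratic Cone Programming}\label{sec:qcp}

Let $Q$ be a symmetric positive semidefinite matrix and $\mcf K$ a nonempty closed convex cone, and consider
\begin{equation}\label{eqn:qcp}
  \text{minimize}\quad\half x^TQx+c^Tx\qquad\text{subject to}\quad Ax+s=b,\quad s\in\mcf K.\tag{QCP}
\end{equation}
We let $f(x,s)$ be the objective restricted to the affine constraint, and $g(x,s)=\iota_{\mcf K}(s)$.
Then \eqref{eqn:dra} is the relaxed SCS iteration \cite[\S5]{Ban26}, whose iterates we write as $w^k=(w_x^k,w_s^k,r^k)$.

Robust infeasibility now means that $\tau b-Ax\in\mcf K$ and $\tau\ge0$ force $(x,\tau)=0$.
By compactness, this is an open condition on $(A,b)$.
Conversely, if $-Ax\in\mcf K$ for some $x\neq0$, then replacing $A$ with $A+\eps bx^T$ makes the problem feasible for every $\eps>0$.
The condition thus says exactly that the problem remains infeasible under all small perturbations of its data, which is well-posedness in the sense of \cite{Ren94}.

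\subsection{SCS algorithm}

\begin{theorem}\label{thm:scs}
Let \eqref{eqn:qcp} be robustly infeasible and let $r^1>0$.
Then $w^k$ converges R-linearly to a point $(0,y^\star,\kappa^\star)$ with
\[
  A^Ty^\star=0,\qquad y^\star\in\mcf K^\oplus,\qquad b^Ty^\star<0.
\]
If $Q=0$ and $\alpha>1$, then the projection of $w_s^k$ onto $\ker A^T\cap\operatorname{span}\mcf K^\oplus$ equals $y^\star$ for all sufficiently large $k$.
\end{theorem}
\begin{proof}
Here $\mcf S=\{(0,y,\kappa)\mid A^Ty=0,\ y\in\mcf K^\oplus,\ 0\le\kappa\le-b^Ty\}$, and Proposition~\ref{prop:linear} applies.
Suppose that $b^Ty^\star=0$.
Then $\kappa^\star=0$ and $w^\star$ is orthogonal to $\hC$.
By Lemmas~\ref{lem:quadratic} and~\ref{lem:lossless}, Proposition~\ref{prop:core} applies and gives $\kappa^\star>0$, a contradiction.
The last statement is Theorem~\ref{thm:finite}(i).
\end{proof}

When $Q=0$, the conjugates are also affine on their domains, so Remark~\ref{rem:dual} gives exact certificates of robust dual infeasibility as well.

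\subsection{Comparison with diverging iterates}

Let $\mcf K=\{x\in\Re^3\mid x_0\ge\norm{(x_1,x_2)}\}$, $b=(0,1,0)$, $f=\iota_{\{b\}}$ and $g=\iota_{\mcf K}$.
By Theorem~\ref{thm:finite}, iteration \eqref{eqn:dra} with $\alpha>1$ stops at a certificate from every initial point with positive last coordinate.
Without the embedding, DRA reads
\[
  s^{k+1}\gets s^k+\alpha\delta^k,\qquad\delta^k=P_{\mcf K}(2b-s^k)-b,
\]
and the difference test of \cite{BGSB19,LRY19} needs $\delta^k\in\mcf K^\oplus=\mcf K$.

\begin{proposition}\label{prop:direct}
If $s^1_0\ge0$ and $s_2^1\ne0$, then $\dist(\delta^k,\mcf K)=k^{-4+o(1)}$ for every $\alpha\in[1,2[$.
\end{proposition}
\begin{proof}
Write $2b-s^k=(\xi_k,r_k\cos\psi_k,r_k\sin\psi_k)$ with $r_k\ge0$ and $|\psi_k|\le\pi$.
By induction, $\xi_k\le0$ and $r_k\sin\psi_k\neq0$.
Indeed, the projection is then $t_k(1,\cos\psi_k,\sin\psi_k)$ with $t_k=\half(\xi_k+r_k)_+\le r_k/2$, and
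\begin{gather*}
  \xi_{k+1}=\xi_k-\alpha t_k,\qquad r_{k+1}\sin\psi_{k+1}=(r_k-\alpha t_k)\sin\psi_k,\\
  r_{k+1}^2=(r_k-\alpha t_k+\alpha\cos\psi_k)^2+\alpha^2\sin^2\psi_k.
\end{gather*}
The steps of an averaged iteration converge to the least-norm element of the closed range of its displacement map \cite{BBR78}, which here is $\alpha(\mcf K-b)$.
Hence $t_k\to\half$ and $\psi_k\to0$, and so $r_{k+1}-r_k\to\alpha/2$.
It follows that $\sin\psi_{k+1}/\sin\psi_k=1-(2+o(1))/k$, and thus $|\psi_k|=k^{-2+o(1)}$.

For $\eta_k=2t_k-\cos\psi_k$, the recursions give $\eta_{k+1}=(1-\alpha)\eta_k+o(\psi_k^2)$.
Since $|1-\alpha|<1$ and $\psi_{k+1}/\psi_k\to1$, this implies $\eta_k=o(\psi_k^2)$.
Therefore
\[
  \norm{(\delta_1^k,\delta_2^k)}^2-(\delta_0^k)^2=1-2t_k\cos\psi_k=\sin^2\psi_k-\eta_k\cos\psi_k=(1+o(1))\psi_k^2.
\]
As $\delta^k\to\half(1,-1,0)$, this quantity has the same order as $\dist(\delta^k,\mcf K)$.
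\end{proof}

The proposition concerns the difference test only, and does not exclude other ways of processing the diverging iterates.

\section{Data-Independent Complexity}\label{sec:complexity}

We return to an arbitrary Hilbert space and arbitrary $f,g\in\Gamma_0(\mcf H)$.
For $w\ne0$, let $\theta(w)$ be the angle between $w$ and $Nw$, and define the \emph{relative residual}
\[
  \res(w)\coloneqq\norm{z-\tilde z}/\norm w=\sin(\theta(w)/2).
\]
The points $(z,v)$ and $(\tilde z,-\tilde v)$ both have norm $\norm w$, and their distance is $\sqrt2\res(w)\norm w$.
This is therefore the quantity behind the first termination criterion in \cite[\S4.6]{Ban26}.

\subsection{An optimal algorithm}

Given a number of iterations $K$, set $w^0=0$ and
\begin{equation}\label{eqn:sine}
  w^k\gets Nw^{k-1}+\omega_ka,\qquad\omega_k=\sin\frac{k\pi}{K+1},\qquad k=1,\ldots,K.
\end{equation}
The weights form the leading eigenvector of the adjacency matrix of a path with $K$ vertices, whose largest eigenvalue is $2\cos(\pi/(K+1))$.

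\begin{theorem}\label{thm:sine}
For all $f,g\in\Gamma_0(\mcf H)$, iteration \eqref{eqn:sine} satisfies $\ip a{w^K}>0$ and
\[
  \res(w^K)\le\sin\frac{\pi}{2(K+1)}.
\]
\end{theorem}
\begin{proof}
Put $\gamma=\cos(\pi/(K+1))$, $\omega_0=\omega_{K+1}=0$ and $w^{K+1}=Nw^K$, so that $\omega_{k-1}+\omega_{k+1}=2\gamma\omega_k$ for $1\le k\le K$.
By Lemma~\ref{lem:N}, $\lambda_k=\ip a{Nw^{k-1}}$ is nonnegative, and hence $\ip a{w^K}\ge\omega_K>0$.
The same lemma gives
\begin{align*}
  \norm{w^k}^2&=\norm{w^{k-1}}^2+\omega_k^2+2\omega_k\lambda_k,\\
  \ip{w^k}{w^{k+1}}&\ge\ip{w^{k-1}}{w^k}+\omega_k\omega_{k+1}+\omega_k\lambda_{k+1}+\omega_{k+1}\lambda_k.
\end{align*}
Summing over $k=1,\ldots,K$ and dropping $\omega_K\lambda_{K+1}\ge0$ yields
\[
  \ip{w^K}{Nw^K}\ge\sum_{k=1}^K(\omega_{k-1}+\omega_{k+1})(\half\omega_k+\lambda_k)
  =\gamma\sum_{k=1}^K(\omega_k^2+2\omega_k\lambda_k)=\gamma\norm{w^K}^2.
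\]
Thus $\theta(w^K)\le\pi/(K+1)$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $\mcf H=\Re^{3K}$ and consider any deterministic method that chooses each $w^k$ as a function of $a$ and $Nw^1,\ldots,Nw^{k-1}$.
There are indicator functions $f,g$ of two intersecting affine sets for which either $w^K=0$ or $\res(w^K)\ge\sin(\pi/(2K+2))$.
\end{theorem}
\begin{proof}
For orthonormal $e_1,\ldots,e_{2K}\in\mcf H$, write $x_i=\ip{e_i}x$, and let $f=\iota_C$ and $g=\iota_D$ with
\begin{align*}
  C&=\{x\in\mcf H\mid x_1=1,\ x_{2j}=x_{2j+1}\text{ for }1\le j<K\},\\
  D&=\{x\in\operatorname{span}(e_1,\ldots,e_{2K})\mid x_{2j-1}=x_{2j}\text{ for }1\le j\le K\}.
\end{align*}
We regard $\mcf H$ as a subspace of $\mcf W$ and put $e_0=e$.
Then $a=e_0$, and $N=(2P_{\hD}-I)(2P_{\hC}-I)$ because $\mcf F_f=\hC\times\hC^\ominus$ and $\mcf F_g=\hD\times\hD^\ominus$.
The reflection in $\hC$ maps $re_0$ to $r_-e_0+r_+e_1$ and exchanges $e_{2j}$ with $e_{2j+1}$.
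The reflection in $\hD$ fixes $e_0$ and exchanges $e_{2j-1}$ with $e_{2j}$.
Both act blockwise, so for $u$ orthogonal to all $e_i$,
\begin{equation}\label{eqn:shift}
  N\Big(re_0+\sum_{j=1}^{K-1}b_je_{2j}+u\Big)=r_-e_0+r_+e_2+\sum_{j=1}^{K-1}b_je_{2j+2}-u.
\end{equation}

After the method has chosen $w^k$, we pick $e_{2k}$ orthogonal to $w^1,\ldots,w^k$ and to the vectors picked earlier.
We answer according to \eqref{eqn:shift}, which involves only $e_2,\ldots,e_{2k}$ because $b_j=0$ for $j\ge k$.
At the end we pick the $K$ vectors with odd indices orthogonal to all queries and to the vectors with even indices.
The dimension $3K$ suffices, and all answers are correct for the resulting instance.
Writing $w^K$ as in \eqref{eqn:shift} and setting $b_0=r_+$, we obtain
\[
  \ip{w^K}{Nw^K}=\sum_{j=0}^{K-2}b_jb_{j+1}-r_-^2-\norm u^2\le\cos\frac\pi{K+1}\,\norm{w^K}^2.\qedhere
\]
\end{proof}

The standard Halpern iteration is \eqref{eqn:sine} with constant weights, up to a rescaling of the iterates.
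On the instance above it produces $w^k=\sum_{j<k}e_{2j}$, for which $\res(w^k)=1/\sqrt{2k}$ when $k\le K$.

\subsection{Complexity of DRA}

\begin{theorem}\label{thm:dra}
For all $f,g\in\Gamma_0(\mcf H)$, iteration \eqref{eqn:dra} with $\alpha=1$ and $w^1=a$ satisfies
\[
  \norm{w^{k+1}}^2\ge4^{-k}\binom{2k}k\qquad\text{and}\qquad\res(w^k)\le\frac3{\sqrt k}.
\]
On the instance \eqref{eqn:shift} and for $k\le K$, the first bound is attained and $\res(w^k)=1/\sqrt{2k}$.
\end{theorem}
\begin{proof}
Let $G(j,k)=\ip{w^j}{w^k}$, with $w^0=0$.
Substituting $Nw^k=2w^{k+1}-w^k$ into the two inequalities of Lemma~\ref{lem:N} gives
\begin{equation}\label{eqn:pascal}
  G(j,k)\ge\half G(j-1,k)+\half G(j,k-1)\qquad\text{for all }j,k\ge1.
\end{equation}
Since $G(1,1)=1$, Pascal's rule yields $G(j+1,k+1)\ge2^{-j-k}\binom{j+k}j>0$, which includes the first bound.

Let $\phi_k=\theta(w^k)/2$ and $t_k=\tan\phi_k$.
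The vector $w^{k+1}$ bisects the angle between $w^k$ and $Nw^k$, and $\norm{w^{k+1}}=\cos\phi_k\norm{w^k}$.
As $N$ does not increase angles, the triangle inequality for $w^{k+1}$, $Nw^k$ and $Nw^{k+1}$ gives $\phi_{k+1}\le\phi_k$.
Also $\phi_1\le\pi/4$, because $\ip a{Na}\ge0$.
We have $G(m,m+1)=\norm{w^{m+1}}^2$, and every step after $w^{m+1}$ has length at most $\sin\phi_m\norm{w^{m+1}}$.
Hence, for $m,j\ge1$,
\[
  G(m,m+j)\ge\norm{w^{m+1}}^2\big(1-(j-1)t_m\big)_+.
\]
For $k\ge m$, start a random walk at $(k+1,k+1)$ that decreases a uniformly chosen coordinate by one until some coordinate equals $m$.
By \eqref{eqn:pascal}, $G(k+1,k+1)$ is at least the expected value of $G$ at the endpoint.
Lemma~\ref{lem:matchbox} with $n=k-m+1$ therefore gives
\[
  (1+t_k^2)^{k-m}\le\frac{\norm{w^{m+1}}^2}{\norm{w^{k+1}}^2}\le1+4t_m\sqrt{2(k-m+1)}.
\]
We now prove $t_k^2\le9/k$ by induction, which implies the second bound.
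For $k\le9$ it follows from $t_k\le1$.
For $k\ge10$, take $m=\lfloor k/2\rfloor$, so that $k-m\ge k/2$ and $k-m+1\le1.4m$.
The right-hand side is then at most $1+12\sqrt{2.8}<22$, whereas $t_k^2>9/k$ would make the left-hand side exceed $(1+9/k)^{k/2}\ge1.9^5>24$.

On the instance \eqref{eqn:shift} we have $w^{k+1}=2^{-k}\sum_j\binom kje_{2j}$, so the first bound is attained and $\res(w^k)^2=1-\norm{w^{k+1}}^2/\norm{w^k}^2=1/(2k)$.
\end{proof}

\subsection{Termination criteria}

For a conic constraint, Theorem~\ref{thm:sine} can be stated in terms of the original problem.

\begin{corollary}\label{cor:kkt}
Let $g=\iota_{\mcf K}$ for a nonempty closed convex cone $\mcf K$.
Scale the $f$-decomposition of the output of \eqref{eqn:sine} so that $\max(\tau,\kappa)=1$, and let $\delta=\max\big(\dist(x,\mcf K),\dist(\nu,\mcf K^\oplus)\big)$.
Then
\[
  \sqrt{\delta^2+\min(\tau,\kappa)^2}\le\tan\Big(\frac\pi{2K+2}\Big)\sqrt{1+\norm x^2+\norm\nu^2}.
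\]
If $\tau=1$, then $\nu\in\partial f(x)$ and $-\kappa=f(x)+f^*(\nu)$ is the duality gap.
If $\kappa=1$, then $\widetilde f(x,\tau)+\widetilde{f^*}(\nu,\tau)\le-1$, which for $\delta=\tau=0$ would certify primal or dual infeasibility.
\end{corollary}
\begin{proof}
The scaling is possible because $\tau+\kappa=\ip e{w^K}>0$.
We have $\tilde x\in\mcf K$, $-\tilde\nu\in\mcf K^\oplus$, $\nu+\tilde\nu=x-\tilde x$ and $\tilde\tau=(\tau-\kappa)_+$.
Hence
\[
  \delta^2+\min(\tau,\kappa)^2\le\norm{z-\tilde z}^2=\res(w^K)^2\big(1+\norm x^2+\norm\nu^2+\min(\tau,\kappa)^2\big),
\]
and the bound follows from Theorem~\ref{thm:sine}.
The remaining statements follow from Proposition~\ref{prop:F}(ii).
\end{proof}

These errors are relative to the size of the output, so they do not give absolute accuracy when the output is large.
Halpern's iteration on the original problem also bounds $\delta$ by $O(1/K)$ times that size.
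The resulting bound on the absolute value of the gap is quadratic in the size, however, whereas here it is linear.

\appendix
\section{Supporting Results}

The first lemma is a Perron-Frobenius statement for sequences.

\begin{lemma}\label{lem:perron}
Let $\ell_k>0$ with $\mu=\limsup\ell_k^{1/k}<\infty$, and let $X_k\in\Re^d$ satisfy $\norm{X_k}=O(\ell_k)$.
Then for every $i$ there are weights $\beta_k^i\ge0$, supported on finitely many $k\ge i$, such that
\[
  \sum_k\beta_k^i\ell_k=1\qquad\text{and}\qquad\Big\|\sum_k\beta_k^i(X_{k+1}-\mu X_k)\Big\|\le1/i.
\]
\end{lemma}
\begin{proof}
Otherwise, for some $i$ the closed convex hull of $\{(\mu X_k-X_{k+1})/\ell_k\mid k\ge i\}$ misses the origin.
There is then a linear functional whose values $\varphi_k$ at $X_k$ satisfy $\mu\varphi_k-\varphi_{k+1}\ge2\ell_k$ for $k\ge i$.
Since $|\varphi_k|=O(\ell_k)$, there is an $\eps>0$ such that
\[
  \mu'\varphi_k\ge\varphi_{k+1}+\ell_k\qquad\text{whenever }k\ge i\text{ and }|\mu'-\mu|\le\eps.
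\]
For $\mu'=\mu+\eps$, the sequence $\varphi_k/(\mu')^k$ is strictly decreasing and tends to zero, so $\varphi_k>0$.
Taking $\mu'=\mu-\eps$ now forces $\mu'>0$, $\varphi_{k+1}\le\mu'\varphi_k$ and $\ell_k\le\mu'\varphi_k$.
Thus $\ell_k=O((\mu-\eps)^k)$, which contradicts the definition of $\mu$.
\end{proof}

\begin{lemma}\label{lem:quadratic}
Let $f(x)=\half\ip x{Qx}+\ip cx+\iota_C(x)$, where $Q$ is symmetric positive semidefinite and $C\subseteq\Re^n$ is a nonempty affine set.
Then $f$ is lossless at every $w^\star$ orthogonal to $\hC$.
\end{lemma}
\begin{proof}
Fix $\bar x\in C$ and define the linear functional
\[
  \Lambda(z,v)=\ip{Q\bar x-c}x+\tau\ip c{\bar x}-\ip{\bar x}\nu-\kappa,
\]
which vanishes at $(0,w^\star)$.
Consider an $f$-decomposition.
If $\tau>0$, then $\nu-Qx-\tau c$ is orthogonal to $C-\bar x$ and $\kappa=-\ip{x/\tau}\nu$.
Thus $-\ip{\bar x}\nu-\kappa=\ip{x/\tau-\bar x}{Qx+\tau c}$, which gives $\Lambda=\ip x{Qx}/\tau$.
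If $\tau=0$, then membership in $\mcf F_f$ implies $Qx=0$, $\nu\perp C-\bar x$ and $\Lambda\ge0$.
In both cases
\[
  \norm{P_{E_f}v}\le\norm{Qx+\tau c}\le\sqrt{\norm Q\tau\Lambda}+\tau\norm c=O(\tau+\Lambda).
\]
Since $z-P_{E_f}w=P_{E_f^\perp}z-P_{E_f}v$, this and \eqref{eqn:pointed}, which uses no growth condition, give (L1).
For (L2), every $(z_i,v_i)\in\mc F_f$ and $t_i\ge0$ satisfy $\ip{z_i}{v_i-t_iw^\star}=\ip{z_i}{v_i}\le0$ by \eqref{eqn:polar}.
\end{proof}

The last lemma concerns the random walk of Banach's matchbox problem.

\begin{lemma}\label{lem:matchbox}
Starting at $(n,n)$ with $n\ge1$, decrease a uniformly chosen coordinate by one until some coordinate is zero, and let $J$ be the other coordinate.
Then for all $t\ge0$,
\[
  \mathbb E\big(1-(J-1)t\big)_+\ge1/(1+4t\sqrt{2n}).
\]
\end{lemma}
\begin{proof}
For $1\le j\le n$ we have $\mathbb P(J=j)=2^{-(2n-j-1)}\binom{2n-j-1}{n-1}$.
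The ratio of consecutive probabilities is $2(n-j)/(2n-j-1)\le1$.
Hence $J$ can be generated by drawing a random integer $R$ and then a uniform element of $\{1,\ldots,R\}$.
The difference of the two coordinates is a simple random walk stopped after at most $2n$ steps, so $\mathbb EJ^2\le2n$ and $\mathbb ER\le2\,\mathbb EJ\le2\sqrt{2n}$.
Given $R$, the expectation in question is at least $\int_0^1(1-tRs)_+\,ds\ge1/(1+2tR)$.
The result follows from Jensen's inequality.
\end{proof}

\end{document}
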